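# Simultaneous concentration of the partition function in latent discourse models

Claude

*Autonomous unpublished manuscript*

## Abstract

Khalife et al. (2021) proved that, for word vectors uniform in a cube, the partition function of the latent discourse model concentrates at each fixed discourse vector of a thin annulus. They asked which priors have this property. We prove concentration at all discourse vectors at once, for every centered bounded prior. If the scalar products are bounded by κ ≥ 1, then O(e^κ(κ + log(1/α))/ε²) words give relative error ε with probability 1 − α in every dimension, and this order is optimal. We then characterize simultaneous concentration for all uniformly integrable priors, bounded or not. Under a slightly stronger moment condition, it holds exactly when the largest norm of a word vector, minus the logarithm of the vocabulary size, tends to −∞. For the cube and for Gaussian vectors, we compute the critical vocabulary size up to a factor 1 + o(1).

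**Keywords:** latent discourse models, partition function, uniform concentration, sample complexity, isotropy

## 1. Introduction

### Context and Motivations

The analysis of word embeddings by Arora et al. (2016) replaces the normalizing factor of a log-linear model by a constant. The results that justify this step concern one discourse vector, chosen independently of the word vectors. They do not cover a discourse that points towards a word or a group of words. Nor do they control the ratio between the smallest and largest values of the partition function, which Mu and Viswanath (2018) use to measure the isotropy of embeddings. Both questions require an estimate valid at all discourse vectors simultaneously.

### Previous Work

We consider the following model.

- The vectors $v_1,\dots,v_n\in\mathbb R^d$ of the $n$ words are independent copies of a random vector $v$, whose law is called the *prior*.
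- Under a discourse vector $c$, word $i$ is emitted with probability $e^{\langle v_i,c\rangle}/Z_c$, where

$$Z_c=\sum_{i=1}^n e^{\langle v_i,c\rangle},\qquad \mathbb E Z_c=nM(c),\qquad M(c)=\mathbb E\, e^{\langle v,c\rangle}.$$

After rescaling the word vectors, we may suppose that $c$ lies in the closed unit ball $B$.

Arora et al. (2016, Lemma 2.1) treat bounded scale mixtures of Gaussians and most unit vectors $c$. Khalife et al. (2021, Proposition 4) treat the uniform prior on a cube and a fixed $c$ in a thin annulus of radius at most 2. In our normalization, with $\|v\|\le\kappa$, their proof gives a failure probability $\exp(-\Theta(\varepsilon^2ne^{-2\kappa}))$. (Their statement displays $n^2$ in the exponent; we compare with the bound they prove, Equation (16).) Their first footnote leaves the description of the admissible priors open.

The same sums occur in kernel density estimation and in attention. For one fixed $c$, order $e^\kappa/\varepsilon^2$ samples from a centered prior suffice, by the usual variance bound for random sampling (see Charikar and Siminelakis, 2017; Chen et al., 2026b). To cover every $c$, a net argument loses a factor $d$ and a logarithm. The kernel mean embedding argument (Lopez-Paz et al., 2015) is dimension-free, but needs $e^{2\kappa}/\varepsilon^2$ samples. Bohbot et al. (2026) prove uniform convergence of attention for sub-Gaussian tokens, with a constant exponential in $d$. Attention coresets (Liberty et al., 2026; Chen et al., 2026a; Cohen, 2026) address a different question, in which the retained vectors can be chosen.

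For powers of $\langle v,c\rangle$, uniform estimates are well developed (Adamczak et al., 2010; Tikhomirov, 2018; Al-Ghattas et al., 2025). We borrow from that literature the separation of a few large terms from the rest. We also use the variational method with Gaussian perturbations, as in Catoni and Giulini (2017) and Zhivotovskiy (2024).

### Contributions

Our main inequality, Theorem 3, extends Proposition 4 of Khalife et al. (2021) from the cube to every centered bounded prior, and from one discourse vector to all of them. It has no restriction on the radius or the width of the annulus. It also lowers the dependence of the required vocabulary size on $\kappa$ from $e^{2\kappa}$ to $\kappa e^\kappa$, which is optimal by Proposition 5.

Theorem 8 describes the priors for which simultaneous concentration occurs, within the uniformly integrable class. The only obstruction is a group of at most $\lceil\log n\rceil$ words that carries a non-negligible part of some $Z_c$. Under a moment condition of any order $p>1$, it is enough to examine single words.

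Theorem 11 locates the transition for priors with independent coordinates. For standard Gaussian word vectors, it occurs at $\log n=\sqrt d+d^{1/4}+2/3$.

## 2. Result on the Simultaneous Concentration of the Partition Function

For $b>0$, let $Z_c^b$ be the sum of those terms of $Z_c$ that do not exceed $b$. If $\|v\|\le\kappa$ and $b=e^\kappa$, then $Z_c^b=Z_c$. Smaller values of $b$ will be used in Section 3. The suprema below are measurable, since they are suprema of upper semicontinuous functions over compact sets.

### 2.1 Preliminaries

We need a scalar inequality and a random representation of the terms of $Z_c$.

**Lemma 1** *Let $\varphi(x)=\log(2-e^{-x})$ for $x\ge0$. Then $\max(0,x-x^2)\le\varphi(x)\le\log2$. Moreover, for all $a,a'\ge0$,*

$$e^{\varphi(a)-a'}+e^{\varphi(a')-a}\le2 .$$

**Proof** We have $\varphi(0)=0$, $\varphi'(0)=1$ and $\varphi''(x)=-2e^x/(2e^x-1)^2\ge-2$, so $\varphi(x)\ge x-x^2$. Clearly $0\le\varphi\le\log2$. The displayed sum equals $2-2(1-e^{-a})(1-e^{-a'})$. ∎

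If $\theta\sim\mathcal N(c,\beta^{-1}I_d)$, then $\exp(\langle u,\theta\rangle-\|u\|^2/(2\beta))$ has mean $e^{\langle u,c\rangle}$. This identity also underlies the positive random features of Choromanski et al. (2021). Its drawback is a factor $e^{\|u\|^2/\beta}$ in the second moment. We reduce this factor by moving the origin to a randomly selected word vector, using the fact that the vectors responsible for the largest terms are close to one another. Recentering is also used, for coresets, by Chen et al. (2026a).

We write KL for the Kullback–Leibler divergence.

**Lemma 2** *Let $\kappa\ge1$, $S\ge0$ and $b=e^{\kappa-S}$. Let $u_1,\dots,u_{2n}\in\mathbb R^d$ have norm at most $\kappa$. There exist a probability measure $\Pi$ and positive functions $A_1,\dots,A_{2n}$ on its space with the following property.*

*Let $c\in B$. Let $G\subset\{1,\dots,2n\}$ satisfy $|G|\ge ne^{-2\kappa}$ and $e^{\langle u_i,c\rangle}\le b$ for all $i\in G$. Then some probability measure $Q$ satisfies:*

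1. *$\mathbb E_QA_i=e^{\langle u_i,c\rangle}$ for all $i\le 2n$;*
2. *$\sum_{i\in G}\mathbb E_QA_i^2\le4b\sum_{i\in G}e^{\langle u_i,c\rangle}$;*
3. *$\mathrm{KL}(Q\|\Pi)\le40\kappa+32S^2$.*

**Proof** Put $\beta_0=16\kappa$ and $\beta_1=16\kappa(1+S)$. The space consists of quadruples $(j,a,y,\theta)$. Under $\Pi$, the variables $j$, $a$ and $y$ are independent and uniform on $\{1,\dots,2n\}$, $\{0,1\}$ and $[-\kappa,\kappa+1]$ respectively. Given them, $\theta\sim\mathcal N(u_j/\kappa,\beta_a^{-1}I_d)$. Define

$$A_i=\frac{e^y}{e-1}\exp\Big(\langle u_i-u_j,\theta\rangle-\frac{\|u_i-u_j\|^2}{2\beta_a}\Big).$$

Now fix $c$ and $G$. Write $x_i=\langle u_i,c\rangle$ and $s_i=\kappa-x_i\in[0,2\kappa]$, so that $s_i\ge S$ on $G$. Expanding the square gives

$$\|u_i-\kappa c\|^2\le2\kappa s_i,\qquad\text{hence}\qquad\|u_i-u_j\|^2\le4\kappa(s_i+s_j).\tag{1}$$

Under $Q$, choose $j\in G$ with probability

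$$w_j=e^{-7s_j/4}\Big/\sum_{i\in G}e^{-7s_i/4}.$$

Set $a=0$ if $s_j>2S$, and $a=1$ otherwise. Given $j$, draw independently $y$ uniform on $[x_j,x_j+1]$ and $\theta\sim\mathcal N(c,\beta_a^{-1}I_d)$. Direct integration yields

$$\mathbb E_Q[A_i\mid j]=e^{x_i},\qquad \mathbb E_Q[A_i^2\mid j]=C_0\exp\Big(2x_i+\frac{\|u_i-u_j\|^2}{\beta_a}\Big),$$

where $C_0=\frac{e+1}{2(e-1)}<1.1$. This proves property 1.

For property 2, let $Z=\sum_{i\in G}e^{x_i}$. By (1), the indices $j$ with $s_j>2S$ contribute at most

$$C_0e^{2\kappa}\sum_{j\in G:\,s_j>2S}w_je^{s_j/4}\sum_{i\in G}e^{-7s_i/4}
=C_0e^{2\kappa}\sum_{j\in G:\,s_j>2S}e^{-3s_j/2}\le C_0\,bZ .$$

If $s_j\le2S$ and $i\in G$, then

$$\frac{\|u_i-u_j\|^2}{\beta_1}\le\frac{(s_i-S)+3S}{4(1+S)}\le s_i-S+\frac34 ,$$

so $\mathbb E_Q[A_i^2\mid j]\le C_0e^{3/4}b\,e^{x_i}$. The total is at most $C_0(1+e^{3/4})bZ\le4bZ$.

For property 3, we use the chain rule for KL. Since $w_j\le e^{7\kappa/2}/|G|\le e^{11\kappa/2}/n$, the variables $j$, $a$ and $y$ contribute at most

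$$\Big(\frac{11\kappa}2+\log2\Big)+\log2+\log(2\kappa+1)\le8\kappa .$$

By (1), the conditional contribution of $\theta$ is $\frac{\beta_a}2\|c-u_j/\kappa\|^2\le\beta_as_j/\kappa$. For either value of $a$, this is at most $32\kappa+32S^2$. ∎

### 2.2 Main Inequality

**Theorem 3** *Suppose that $\|v\|\le\kappa$ almost surely, with $\kappa\ge1$, and let $0<\varepsilon<1$.*

*(a) If $\mathbb Ev=0$, then*

$$\mathsf P\Big[\forall c\in B:\ (1-\varepsilon)\mathbb EZ_c\le Z_c\le(1+\varepsilon)\mathbb EZ_c\Big]\ \ge\ 1-\exp\Big(42\kappa-\frac{\varepsilon^2n}{36\,e^\kappa}\Big).\tag{2}$$

*(b) Let $S\ge0$, $b=e^{\kappa-S}$, $t>0$ and $\Delta=\frac{4b}\varepsilon(42\kappa+32S^2+t)$. Whether or not $v$ is centered, with probability at least $1-e^{-t}$, every $c\in B$ satisfies*

$$(1-\varepsilon)Z_c^b\le\mathbb EZ_c+\Delta\qquad\text{and}\qquad(1-\varepsilon)\mathbb EZ_c^b\le Z_c+\Delta.\tag{3}$$

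**Proof** We compare two independent vocabularies, average over one of them to obtain (b), and then deduce (a).

*Step 1: two vocabularies.* Draw $u_1,\dots,u_{2n}$ independently from the prior. For each $i\le n$, an independent fair coin sends one of the indices $i$, $n+i$ to a set $I$ and the other to a set $I'$. The vectors indexed by $I$ and by $I'$ form two independent vocabularies. Denote their partition functions by $Z_c$ and $Z_c'$, and put

$$Y=\sup_{c\in B}\big[(1-\varepsilon)Z_c^b-Z_c'\big],\qquad\lambda=\frac\varepsilon{4b},\qquad H=40\kappa+32S^2 .$$

We claim that

$$\mathbb Ee^{\lambda Y}\le2e^H.\tag{4}$$

Condition on the $u_i$, and take $\Pi$ and the $A_i$ from Lemma 2. They do not depend on the coins. Let

$$F=\sum_{i\in I}\varphi(\lambda A_i)-\lambda\sum_{i\in I'}A_i .$$

Applying Lemma 1 to each pair of indices, and then Fubini's theorem, gives $\mathbb E_{\rm coins}\mathbb E_\Pi e^F\le1$.

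Fix the coins and $c\in B$, and let $G=\{i\in I:e^{\langle u_i,c\rangle}\le b\}$. If $|G|<ne^{-2\kappa}$, then $Z_c^b\le ne^{-\kappa}\le Z_c'$. Otherwise take $Q$ from Lemma 2. We use $\varphi(x)\ge x-x^2$ on $G$ and $\varphi\ge0$ on $I\setminus G$, and obtain

$$\mathbb E_QF\ge\lambda Z_c^b-4b\lambda^2Z_c^b-\lambda Z_c'=\lambda\big[(1-\varepsilon)Z_c^b-Z_c'\big].$$

The Donsker–Varadhan inequality states that $\mathbb E_QF\le\mathrm{KL}(Q\|\Pi)+\log\mathbb E_\Pi e^F$. Its right side is at most $H+\log\mathbb E_\Pi e^F$, which does not depend on $c$. The two cases together give

$$e^{\lambda Y}\le1+e^H\,\mathbb E_\Pi e^F.$$

Averaging over the coins, and then over the $u_i$, proves (4).

*Step 2: one vocabulary.* Jensen's inequality, applied to the second vocabulary, shows that (4) remains true when $Z_c'$ is replaced by $\mathbb EZ_c$ in the definition of $Y$. Applied instead to the first vocabulary, it allows us to replace $Z_c^b$ by $\mathbb EZ_c^b$. By Markov's inequality, each inequality in (3) therefore fails somewhere on $B$ with probability at most $2e^{H-\lambda\Delta}=2e^{-2\kappa-t}$. Since $4e^{-2\kappa}\le1$, this proves (b).

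*Step 3: relative error.* If $\mathbb Ev=0$, then $\mathbb EZ_c\ge n$ by Jensen's inequality. Let $t=\varepsilon^2ne^{-\kappa}/36-42\kappa$. If $t\le0$, there is nothing to prove. Otherwise apply (b) with $S=0$ and with $\varepsilon/3$ in place of $\varepsilon$. Then $\Delta=\varepsilon n/3$, and (3) gives

$$1-\frac{2\varepsilon}3\le\frac{Z_c}{\mathbb EZ_c}\le\frac{1+\varepsilon/3}{1-\varepsilon/3}\le1+\varepsilon .$$

This proves (a). ∎

In the setting of Khalife et al. (2021), before rescaling, we obtain the following statement.

**Corollary 4** *Let $v$ be uniform on $[-L,L]^d$. Let $R>0$ and $\eta\ge0$ be arbitrary, and put $\kappa=\max\{1,L(R+\eta)\sqrt d\}$. With at least the probability in (2), all $c$ with $R\le\|c\|\le R+\eta$ satisfy*

$$(1-\varepsilon)\,n\,\frac{\sinh(LR)}{LR}\le Z_c\le(1+\varepsilon)\,n\,e^{L^2(R+\eta)^2/6}.$$

**Proof** Euler's product formula gives

$$M(c)=\prod_{j=1}^d\frac{\sinh(Lc_j)}{Lc_j}=\prod_{k\ge1}\prod_{j=1}^d\Big(1+\frac{L^2c_j^2}{\pi^2k^2}\Big).$$

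For nonnegative $y_j$, we have $1+\sum y_j\le\prod(1+y_j)\le e^{\sum y_j}$. Hence

$$\frac{\sinh(L\|c\|)}{L\|c\|}\le M(c)\le e^{L^2\|c\|^2/6},\tag{5}$$

with equality on the left along the coordinate axes. Now apply (2) to $(R+\eta)v$. ∎

By (2), a vocabulary of size

$$n\ge36\,e^\kappa\big(42\kappa+\log(1/\alpha)\big)/\varepsilon^2$$

gives failure probability at most $\alpha$. The next result shows that this size is optimal up to an absolute factor, whenever $\varepsilon\le1/18$, $\alpha<1/2$ and $\kappa+\log(1/\alpha)$ exceeds an absolute constant.

**Proposition 5** *Let $\kappa\ge1$ and $d=\lceil e^\kappa\rceil$, and let $v$ be uniform on $\{\pm\kappa e_1,\dots,\pm\kappa e_d\}$, where the $e_j$ are the canonical basis vectors. If $0<\varepsilon\le1/18$ and $n\ge e^\kappa/\varepsilon^2$, then the event in (2) fails with probability at least*

$$\tfrac12\min\big\{1,\ \exp(\kappa-729\,\varepsilon^2ne^{-\kappa})\big\}.$$

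**Proof** Let $N_j$ count the words on the $j$-th axis, and let $h=\cosh\kappa-1$. Then

$$\tfrac12(Z_{e_j}+Z_{-e_j})=n+hN_j,\qquad M(\pm e_j)=1+h/d.\tag{6}$$

Since $h=e^\kappa(1-e^{-\kappa})^2/2\ge d/7$, the event in (2) forces $N_j\le(1+8\varepsilon)n/d$ for all $j$.

We use two known facts.

- If $N$ is binomial with parameters $n$ and $q\le1/2$, and if $0<\delta\le1/2$ and $\delta^2nq\ge3$, then $\mathsf P(N\ge(1+\delta)nq)\ge e^{-9\delta^2nq}$ (Klein and Young, 2015).
- Multinomial counts satisfy $\mathsf P(\forall j:N_j\le x)\le\prod_j\mathsf P(N_j\le x)$ (Mallows, 1968).

With $\delta=9\varepsilon$, each $N_j$ violates its bound with probability at least $p_0=\exp(-729\varepsilon^2ne^{-\kappa})$. Some $N_j$ therefore does so with probability at least $1-(1-p_0)^d\ge\frac12\min(1,dp_0)$. ∎

## 3. Relation between Concentration and the Largest Terms

We now turn from the worst prior to an arbitrary one, possibly unbounded. Consider a sequence of models with $n\to\infty$. The dimension, the prior and the discourse domain $\Omega$ may all vary along the sequence. We require $\Omega$ to be a compact subset of $B$ containing the unit sphere. This covers spheres, annuli and balls.

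We use the following assumptions, in which the suprema run over all models of the sequence and all unit vectors $c$.

- **Assumption U** (uniform integrability): $\displaystyle\lim_{T\to\infty}\sup\,\mathbb E\big[e^{\langle v,c\rangle}\mathbf 1\{e^{\langle v,c\rangle}>T\}\big]=0$.
- **Assumption M$_p$**, for some $p>1$: $\sup\mathbb E\,e^{p\langle v,c\rangle}<\infty$.

Both extend to $c\in B$, since $e^{rx}\le\max(1,e^x)$ for $0\le r\le1$. Assumption M$_p$ implies U. The priors of Arora et al. (2016) and Khalife et al. (2021) satisfy M$_p$ for every $p$.

Under U, there is a constant $K$ with $M\le K$ on $B$. Also $M\ge1/K$, because $M(c)M(-c)\ge1$. Truncation and Chebyshev's inequality give

$$Z_c=nM(c)+o_P(n)\quad\text{for every deterministic choice of }c\in B.\tag{7}$$

Here $o_P(n)$ denotes a quantity whose ratio to $n$ tends to zero in probability. Thus concentration at a fixed discourse vector always holds under U.

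We say that *simultaneous concentration* holds if

$$D_n=\sup_{c\in\Omega}\Big|\frac{Z_c}{\mathbb EZ_c}-1\Big|\longrightarrow0\quad\text{in probability}.$$

Our criteria involve the quantities

$$\rho=\max_{i\le n}\|v_i\|,\qquad W_k=\max_{|I|\le k}\ \max_{\|c\|=1}\ \sum_{i\in I}e^{\langle v_i,c\rangle}.$$

Note that $W_1=e^\rho$. By convexity, maximizing over $c\in B$ gives the same value of $W_k$.

### 3.1 Preliminaries

Put $\kappa=\log(n\log n)$ and $\mathcal E=\{\rho\le\kappa\}$. An estimate holds *on $\mathcal E$* if its error term, multiplied by the indicator of $\mathcal E$, has the stated order.

**Lemma 6** *Assume U, and let $n/\log^2n\le b=o(n/\log n)$. On $\mathcal E$, uniformly over $c\in B$ and over sets $I$ of at most $\lceil\log n\rceil$ words,*

$$Z_c^b\le nM(c)+o_P(n),\tag{8}$$

$$Z_c\ge nM(c)+\sum_{i\in I}e^{\langle v_i,c\rangle}-o_P(n).\tag{9}$$

The proof, which rests on Theorem 3(b), is in Appendix A.

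**Lemma 7** *Assume M$_p$, and let $r=\lfloor p/(p-1)\rfloor$. The probability that $\mathcal E$ holds and that some $Z_c$, $c\in B$, has more than $r$ terms exceeding $n/\log^2n$ tends to zero.*

**Proof** Let $S=3\log\log n$, so that $n/\log^2n=e^{\kappa-S}$. Suppose that $\mathcal E$ holds and that distinct indices $i_0,\dots,i_r$ give such terms. By (1), $\|v_{i_l}-v_{i_0}\|\le\sqrt{8\kappa S}$. Hence, for $1\le l\le r$,

$$\Big\langle v_{i_l},\frac{v_{i_0}}{\|v_{i_0}\|}\Big\rangle\ge\|v_{i_0}\|-\sqrt{8\kappa S}\ge\kappa-S-\sqrt{8\kappa S}=(1-o(1))\log n .$$

Given $v_{i_0}$, these $r$ scalar products are independent. By Markov's inequality, each reaches this level with probability at most $n^{-p+o(1)}$. A union bound over the indices gives $n^{r+1-pr+o(1)}$. This tends to zero because $r+1>p/(p-1)$. ∎

### 3.2 Description of the Priors

Write $\hat v_i=v_i/\|v_i\|$, with an arbitrary unit vector if $v_i=0$.

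**Theorem 8**

*(a) Under U, simultaneous concentration holds if and only if $W_{\lceil\log n\rceil}=o_P(n)$.*

*(b) Under M$_p$ for some $p>1$, it holds if and only if $\rho-\log n\to-\infty$ in probability. Equivalently,*

$$n\,\mathsf P\big(\|v\|>\log n-x\big)\to0\quad\text{for every fixed }x\in\mathbb R.\tag{10}$$

*(c) Under M$_p$ for some $p>2$, whether or not simultaneous concentration holds,*

$$\frac{\min_\Omega Z_c}{\max_\Omega Z_c}=\frac{\min_\Omega M}{\max\Big\{\max_\Omega M,\ \max_i\big[M(\hat v_i)+e^{\|v_i\|}/n\big]\Big\}}+o_P(1).\tag{11}$$

**Proof** (a) Let $k=\lceil\log n\rceil$, and suppose that $W_k=o_P(n)$. Choose $\delta\to0$ with $\delta\ge1/\log n$ and $\mathsf P(W_k\le\delta n)\to1$. Put $b=\delta n/\log n$.

When $W_k\le\delta n$ and $n$ is large, the event $\mathcal E$ holds. Moreover, each $Z_c$ has fewer than $k$ terms above $b$, because $kb\ge\delta n$. Hence $Z_c\le Z_c^b+\delta n$ for all $c$. Then (8), and (9) with $I$ empty, give $D_n\to0$ in probability.

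Conversely, suppose that $D_n\to0$ in probability. Since $e^\rho\le\max_\Omega Z_c\le(1+D_n)Kn$, we have $\mathsf P(\mathcal E)\to1$. Then (9) gives $W_k\le KnD_n+o_P(n)=o_P(n)$.

(b) Necessity follows from (a), as $e^\rho\le W_k$. For sufficiency, combine Lemma 7 with Lemma 6 for $b=n/\log^2n$. On $\mathcal E$, uniformly over $c\in B$,

$$\max_ie^{\langle v_i,c\rangle}-o_P(n)\le Z_c-nM(c)\le r\max_ie^{\langle v_i,c\rangle}+o_P(n).\tag{12}$$

If $e^\rho=o_P(n)$, then $\mathsf P(\mathcal E)\to1$, and (12) gives $D_n\to0$ in probability. The form (10) follows from the identity $\mathsf P(\rho\le y)=(1-\mathsf P(\|v\|>y))^n$.

(c) Outside $\mathcal E$ we have $e^\rho>n\log n$. The right-hand fraction in (11) is then at most $K/\log n$, and the left-hand one is $o_P(1)$ by (7). We may therefore work on $\mathcal E$.

Combining (9) with (7) at a minimizer of $M$ gives $\min_\Omega Z_c=n\min_\Omega M+o_P(n)$. Since $p>2$, we have $r=1$, and (12) gives

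$$\frac1n\max_\Omega Z_c=\max_{c\in\Omega}\max_i\Big[M(c)+\frac{e^{\langle v_i,c\rangle}}n\Big]+o_P(1).$$

This double maximum is at least the denominator on the right of (11), which is at least $1/K$. It remains to show that it exceeds that denominator by at most $o(1)$.

Fix $c$ and $i$. If $e^{\langle v_i,c\rangle}\le n/\log^2n$, the bracket is at most $\max_\Omega M+o(1)$. Otherwise, with $S=3\log\log n$,

$$\|c-\hat v_i\|^2\le2-2(\kappa-S)/\kappa=o(1).$$

The functions $M$ are uniformly Lipschitz on $B$. Indeed, for a unit vector $u$,

$$|\partial_uM(c)|^2\le\mathbb E\langle v,u\rangle^2\ \mathbb Ee^{2\langle v,c\rangle},$$

and both factors are bounded under M$_p$. The bracket is therefore at most $M(\hat v_i)+e^{\|v_i\|}/n+o(1)$. ∎

The theorem also determines when $Z_c$ can be replaced by a single constant. Under U, a deterministic $Z$ with $\sup_\Omega|Z_c/Z-1|\to0$ in probability exists if and only if simultaneous concentration holds and $\max_\Omega M/\min_\Omega M\to1$. Sufficiency is immediate. For necessity, apply (7) at a maximizer and at a minimizer of $M$.

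### 3.3 Discussion

The next result shows that groups of order $\log n$ words are needed in part (a). In particular, part (b) becomes false if M$_p$ is weakened to U.

**Proposition 9** *Let $1\le k_n=o(\log n)$. There are symmetric priors satisfying U, with $M\to1$ uniformly on $B$ and $W_{k_n}=o(n)$ surely, for which simultaneous concentration fails.*

**Proof** Choose integers $m$ with $k_n/m\to0$ and $\omega=(\log n)/m\to\infty$. Let $v$ be uniform on $\{\pm\kappa e_1,\dots,\pm\kappa e_d\}$, where now $e^\kappa=n/m$ and $d=\lceil n\omega/m\rceil$. Then $W_{k_n}\le k_nn/m=o(n)$.

The power series of $\cosh$ shows that, on $B$,

$$0\le M(c)-1\le(\cosh\kappa-1)/d\le1/\omega.$$

For $x\ge1$ we have $e^x\le6(\cosh x-1)$. Hence $\mathbb E[e^{\langle v,c\rangle}\mathbf 1\{\langle v,c\rangle\ge1\}]\le6/\omega\to0$. Since each individual prior is bounded, U holds.

For large $n$, the axis counts of Proposition 5 satisfy

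$$\mathsf P(N_j=m)\ge\Big(\frac n{md}\Big)^m\Big(1-\frac1d\Big)^n\ge(2\omega)^{-m}e^{-2m/\omega}=n^{-o(1)}.$$

As $d\ge n/\log n$, Mallows' inequality shows that some $N_j$ is at least $m$ with probability tending to one. By (6), one of $Z_{\pm e_j}$ is then at least $3n/2-m$, whereas its mean is $(1+o(1))n$. ∎

## 4. Relation with the Dimension

Let the coordinates of $v$ be independent copies of a fixed centered variable $\xi$, with $\mathbb Ee^{\tau\xi^2}<\infty$ for some $\tau>0$. Let $m$, $\sigma^2$ and $\mu_3$ be the mean, variance and third central moment of $\xi^2$, and suppose that $\sigma>0$. Define

$$\ell_d=\sqrt{md}+\frac\sigma{\sqrt2}\Big(\frac dm\Big)^{1/4}+\frac{\mu_3}{6\sigma^2}.$$

In this section both $n$ and $d$ tend to infinity.

**Lemma 10** *If $(\log n)/\sqrt d$ stays between two positive constants, then*

$$\log n-\rho=(1+o(1))(\log n-\ell_d)+o_P(1).$$

The proof is in Appendix A.

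**Theorem 11** *Simultaneous concentration holds if and only if $\log n-\ell_d\to+\infty$. If $\log n-\ell_d\to x\in\mathbb R$, then*

$$\sup_{c\in\Omega}\Big|\frac{Z_c}n-M(c)\Big|\longrightarrow e^{-x}\quad\text{in probability}.$$

**Proof** The variable $\xi$ is centered and sub-Gaussian, so $\mathbb Ee^{t\xi}\le e^{Ct^2}$ for some $C$ and all $t$. Hence M$_p$ holds for every $p$, and Theorem 8(b) applies. Passing to subsequences, we may assume that $(\log n)/\sqrt d$ has a limit in $[0,\infty]$.

If the limit is zero, both conditions fail, since $\rho\ge\|v_1\|=(1+o_P(1))\sqrt{md}$.

If the limit is infinite, both conditions hold, since

$$n\,\mathsf P\big(\|v\|>\tfrac12\log n\big)\le n\,(\mathbb Ee^{\tau\xi^2})^d\,e^{-\tau(\log n)^2/4}\to0 .$$

In the remaining case, the equivalence follows from Lemma 10.

Finally, suppose that $\log n-\ell_d\to x$. Lemma 10 gives $e^\rho/n\to e^{-x}$ in probability, so $\mathsf P(\mathcal E)\to1$. The limit now follows from (12) with $r=1$. ∎

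**Example 1: the cube.** Take the cube and annulus of Corollary 4, and put $a=L(R+\eta)$. After rescaling, $\xi$ is uniform on $[-a,a]$. Thus $m=a^2/3$, $\sigma^2=4a^4/45$ and $\mu_3=16a^6/945$, which gives

$$\ell_d=a\sqrt{d/3}+\sqrt{2/15}\;a^{3/2}(d/3)^{1/4}+\frac{2a^2}{63}.$$

The longest word vector has bounded coordinates and diverging norm. The largest coordinate of its direction thus tends to zero, so $M$ tends to $e^{a^2/6}$ in that direction. When $\log n-\ell_d\to x$, formulas (5) and (11) therefore give

$$\frac{\min_\Omega Z_c}{\max_\Omega Z_c}\longrightarrow\frac{\sinh(LR)/(LR)}{e^{a^2/6}+e^{-x}}\quad\text{in probability}.$$

**Example 2: Gaussian vectors.** For standard Gaussian word vectors, $m=1$, $\sigma^2=2$ and $\mu_3=8$. Hence $\ell_d=\sqrt d+d^{1/4}+2/3$. On the unit sphere $M=e^{1/2}$, and when $\log n-\ell_d\to x$ the ratio in (11) tends to $1/(1+e^{-x-1/2})$.

## 5. Conclusion

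For centered priors bounded by $\kappa$, order $\kappa e^\kappa/\varepsilon^2$ words make the partition function concentrate at every discourse vector, and some priors require that many. For a given sequence of priors satisfying M$_p$, the tail of $\|v\|$ alone decides whether simultaneous concentration occurs. Under uniform integrability only, the criterion is still exact, but it involves groups of $\log n$ words and is less explicit. We have not characterized sequences that violate Assumption U, such as Gaussian priors with a diverging discourse radius.

For the cube and the Gaussian prior, concentration at a fixed discourse vector needs only $n\to\infty$. Concentration at all discourse vectors needs $n$ exponential in $\sqrt d$. Below that size, a histogram of $Z_c$ over random directions is sharply peaked around its mean values, although $Z_c$ is far above its mean in the direction of the longest word vector.

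## Appendix A: Proofs of Technical Lemmata

**Proof of Lemma 6** Along the models with $\mathsf P(\|v\|>\kappa)>n^{-1/2}$, we have $\mathsf P(\mathcal E)\le e^{-\sqrt n}$, and there is nothing to prove.

For the other models, replace $v$ by $v\mathbf 1\{\|v\|\le\kappa\}$. This leaves the sample unchanged on $\mathcal E$ and preserves U. By U, it changes $M$ by $o(1)$ uniformly on $B$. We may thus assume that $\|v\|\le\kappa$.

Apply Theorem 3(b) with

$$S=\kappa-\log b,\qquad t=\log n,\qquad\varepsilon=\sqrt{b\log n/n}\to0 .$$

For large $n$ we have $0\le S\le3\log\log n$. Hence $\Delta=O(b\log n/\varepsilon)=O(\varepsilon n)$, and (8) follows.

For (9), let $T=n^{1/4}$ and $g(x)=\min(e^x,T)$. The function $g$ is $T$-Lipschitz. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) give, with independent random signs $\epsilon_i$,

$$\mathbb E\sup_{c\in B}\Big|\sum_ig(\langle v_i,c\rangle)-n\,\mathbb Eg(\langle v,c\rangle)\Big|\le4T\,\mathbb E\Big\|\sum_i\epsilon_iv_i\Big\|\le4T\kappa\sqrt n=o(n).$$

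By U, $\mathbb Eg(\langle v,c\rangle)=M(c)-o(1)$ uniformly on $B$. Finally,

$$Z_c-\sum_{i\in I}e^{\langle v_i,c\rangle}\ge\sum_{i=1}^ng(\langle v_i,c\rangle)-\lceil\log n\rceil\,T .$$

These three estimates give (9). ∎

**Proof of Lemma 10** Write $\ell=\log n$. For $z$ of order $d^{1/4}$, Cramér's moderate deviation theorem (Petrov, 1975, Chapter VIII) gives

$$\log\mathsf P\big(\|v\|^2>md+z\sigma\sqrt d\big)=-\frac{z^2}2+\frac{\mu_3z^3}{6\sigma^3\sqrt d}+O(\log d).$$

For a fixed $\delta\ne0$, take

$$z=\sqrt{2\ell}+\frac{\mu_3\ell}{3\sigma^3\sqrt d}+\delta.$$

The right side above becomes $-\ell-\delta\sqrt{2\ell}+O(\log d)$. So $n$ times the probability tends to zero if $\delta>0$, and to infinity if $\delta<0$. By independence of the word vectors,

$$\rho^2=md+\sigma\sqrt{2d\ell}+\frac{\mu_3\ell}{3\sigma^2}+o_P(\sqrt d).$$

Expanding the square root to second order gives $\rho=f(\ell)+o_P(1)$, where

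$$f(\ell)=\sqrt{md}+\sigma\sqrt{\frac\ell{2m}}+\frac\ell{\sqrt{md}}\Big(\frac{\mu_3}{6\sigma^2}-\frac{\sigma^2}{4m}\Big).$$

We have $\sqrt{\ell_d}=(md)^{1/4}+\sigma/(2\sqrt{2m})+o(1)$ and $\ell_d/\sqrt{md}\to1$. Substitution gives $f(\ell_d)=\ell_d+o(1)$. Between $\ell$ and $\ell_d$, the derivative $f'$ is $O(d^{-1/4})$. The mean value theorem then gives

$$\ell-f(\ell)=(1+o(1))(\ell-\ell_d)+o(1),$$

which proves the lemma. ∎
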